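\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\out}{out}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{asmp}{Assumption MD}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\begin{frontmatter}
\title{Exact average-cost inventory control with stockout charges,
bounded holding costs, and unlimited storage is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Feinberg and Huang reduced an average-cost inventory problem with fixed
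ordering costs, lost sales, bounded orders, and bounded storage to a
discounted Markov decision process. This note asks what can be computed
when the storage bound is removed. The data are rational, the demand
takes finitely many integer values and its mean exceeds the largest
order, each stockout incurs a fixed charge, and the holding cost is
nondecreasing and eventually affine. The reduction remains valid, and
every instance has a computable optimal stationary policy. For unbounded
holding costs, one algorithm finds such a policy from the data. For
bounded holding costs no algorithm does, even with one fixed demand
distribution, and it is undecidable whether never ordering is optimal.
It is also undecidable whether ordering pays for some finite storage
capacity.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A reduction of an average-cost Markov decision process (MDP) to a
discounted one usually delivers both the existence of an optimal
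stationary policy and a way to compute it. This paper shows that, for a
single-item inventory model with i.i.d.\ demands, the first can hold
without the second.

Feinberg and Huang \cite{FH18,FH19} developed two such reductions, the
HV and HV-AG transformations, from work of Hoffman and Veinott
\cite{V69} and of Akian and Gaubert \cite{AG}. In
\cite[Section~5]{FH18} they apply them to an inventory problem with
fixed ordering costs, a largest order size $M$, a storage capacity $C$,
and a special state that records a lost sale. The finiteness of $C$ is
used there to bound the expected time until a lost sale. With integer
demands it also makes the problem a finite linear program. We ask
whether this bound is only a technical convenience. Can the problem be
solved when storage is unlimited, or when the capacity is to be chosen?

We consider rational data, finitely many integer demand values with mean
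greater than $M$, and nondecreasing holding costs that are eventually
affine. The reduction then extends to $C=\infty$, so the optimal cost
can be approximated to any precision (Proposition~\ref{prp:red}).
Moreover, every instance has an exactly optimal stationary policy that
is computable (Theorem~\ref{thm:comp}). If the holding cost is
unbounded, such a policy can be found from the data
(Proposition~\ref{prp:unb}). Our main result, Theorem~\ref{thm:main},
says that for bounded holding costs it cannot. One cannot even decide
whether the item is worth ordering at all, or whether it is worth
ordering for some finite $C$. This holds with all data fixed except a
fixed number of values of the holding cost. The result concerns exact
optimality, and its proof uses a charge per stockout and a nonconvex
holding cost, both of which the model of \cite{FH18} permits.

For the classical model with unbounded orders, optimal $(s,S)$ policies
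have long been computable \cite{VW}. With bounded orders and fixed
costs, optimal policies are more complicated; see \cite{RCT} and its
references. Halman et al.\ \cite{H} proved that a single-item problem
with a finite horizon and time-dependent demands is \#P-hard.
Undecidability is known for models with partial observation \cite{MHC}
and with many queues \cite{G}. We know of no published undecidability
result for the optimal cost of a fully observed single-item model. The
closest work concerns MDPs with one counter and arbitrary finite
control. Their termination values can be approximated \cite{BBEK}, and
Piribauer and Baier \cite{PB} showed that exact threshold problems for
them are at least as hard as the Positivity problem for linear
recurrences. For finite MDPs with a horizon written in binary, Balaji et
al.\ \cite{B} showed that recognizing an optimal action is
EXPTIME-complete. The inventory model offers much less freedom than
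these models. It has no control states, and one demand distribution acts
at every level and under every action.

Several devices below are borrowed. Words are stored as real numbers as
in \cite{SS}, subtraction is removed by a common offset as in \cite{B},
and a rising random walk sums a recurrence as in \cite{PB}. Hiding
finite control in the arithmetic of a position is familiar from
combinatorial games \cite{LW}. The telescoping identity
(\ref{eq:tele}) is modeled on the expansion of a parabola in tent maps
\cite{Y}. The use of a limit superior as finite advice in
Theorem~\ref{thm:comp} follows an argument of Meyer reported in
\cite{L}.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:red}
gives the reduction and the positive results. Section~\ref{sec:enc}
encodes computations by dynamic programming recursions. In
Section~\ref{sec:inv} these recursions are placed inside the inventory
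problem and the main result is proved.

\section{Model description}\label{sec:model}

Let $\N:=\{0,1,\dots\}$ and $C\in\N\cup\{\infty\}$. The \emph{state
space} is $\X:=\{x\in\N \mid x\le C\}\cup\{0_L\}$. The state $0_L$ means
that the stock is empty and a sale has just been lost; in arithmetic
expressions and comparisons it is read as $0$. The \emph{action space}
is $\A:=\{0,\dots,M\}$. The demands $D_1,D_2,\dots$ are independent
copies of a random variable $D$ with finite support $\D\subset\N$. If
$a_n$ units are ordered in state $x_n$, then
$x_{n+1}=F(x_n,a_n,D_{n+1})$, where
\[
F(x,a,d):=\begin{cases}
\min\{x+a-d,\,C\}, & d\le x+a,\\
0_L, & d>x+a.
\end{cases}
\]
Let $q(y|x,a):=\P\{F(x,a,D)=y\}$. The \emph{one-step cost} is
\[
c(x,a):=c_0(a)+\E\, h(F(x,a,D)),\qquad c_0(a):=K\one\{a>0\}+\bar c a,
\]
where $K\ge0$ and $\bar c>0$. The number $b:=h(0_L)\ge0$ is the
\emph{stockout charge}. On $\N$ the \emph{holding cost} $h$ is
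nonnegative and nondecreasing, and $h(x)=h(L)+\bar h(x-L)$ for $x\ge L$.

An \emph{instance} consists of $M$, $K$, $\bar c$, $b$,
$h(0),\dots,h(L)$, $\bar h$, and the distribution of $D$, all given by
rational numbers. For $C<\infty$ this is the model of \cite{FH18} with
integer orders. Remark~\ref{rem:real} shows that real orders give the
same optimal cost.

\subsection{Objective function}

Policies may be randomized and history-dependent. A \emph{stationary
policy} is a mapping $\phi:\X\to\A$. The \emph{average cost} of a policy
$\pi$ is
\[
w^\pi(x):=\limsup_{N\to\infty}\frac1N\,\E^\pi_x\sum_{n=0}^{N-1}c(x_n,a_n),
\]
and a policy is \emph{optimal} if it minimizes this quantity for every
$x\in\X$.

\section{Reduction to a discounted MDP}\label{sec:red}

In \cite{FH18} it is assumed that $\P\{D>M\}>0$. When $C=\infty$, this
does not prevent the stock from drifting to infinity. We use the
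following condition on the mean demand.

\begin{asmp}
$\E D>M$.
\end{asmp}

Under Assumption~MD the function $\rho\mapsto\E\rho^{M-D}$ has a
negative derivative at $1$. A search therefore yields a rational
$\rho>1$ with $\beta:=\E\rho^{M-D}<1$. The function
$\mu(x):=\rho^x/(1-\beta)$ satisfies
\begin{equation}\label{eq:drift}
\sum_{y\ne0_L}\mu(y)q(y|x,a)\le\beta\mu(x)\le\mu(x)-1,
\qquad x\in\X,\ a\in\A .
\end{equation}

\begin{prp}\label{prp:red}
Suppose Assumption~MD holds. For each $C\le\infty$ there are a number
$w_C$ and a function $u$ on $\X$ such that $u(0_L)=0$, $u/\mu$ is
bounded,
\begin{equation}\label{eq:acoe}
w_C+u(x)=\min_{a\in\A}\Big[c(x,a)+\sum_y u(y)q(y|x,a)\Big],\qquad x\in\X,
\end{equation}
and the following statements hold.
\begin{enumerate}[(i)]
\item The optimal average cost is $w_C$ for every initial state, and
every stationary policy attaining the minima in (\ref{eq:acoe}) is
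optimal.
\item One algorithm computes $w_C$ and $u(x)$ to any given precision
from the instance, $C$, and $x$.
\item $w_C\to w_\infty$ as $C\to\infty$.
\end{enumerate}
\end{prp}

\begin{proof}
We apply the HV-AG transformation with the weight $\mu$, and then the HV
transformation with a second weight $\nu$. Let
\[
\bar q(y|x,a):=\frac{\mu(y)q(y|x,a)}{\mu(x)}\quad(y\ne0_L),\qquad
\bar q(0_L|x,a):=1-\frac1{\mu(x)}-\sum_{y\ne0_L}\bar q(y|x,a).
\]
These numbers are nonnegative by (\ref{eq:drift}). Let $\nu(0_L):=1$ and
$\nu(x):=2-\beta$ otherwise. The sum $\sum_y\nu(y)\bar q(y|x,a)$ is at
most $\beta(2-\beta)$ if $x=0_L$, and at most $1+\beta(1-\beta)$
otherwise. In both cases the bound equals $\nu(x)-(1-\beta)^2$. Hence
\[
\mathcal{T}v(x):=\min_{a\in\A}\Big[\frac{c(x,a)}{\mu(x)}
+\sum_y v(y)\bar q(y|x,a)\Big]
\]
is a contraction with modulus $\bar\beta:=1-(1-\beta)^2/2$ in the norm
$\sup|v|/\nu$. In the variable $v/\nu$, it is the optimality operator of
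a $\bar\beta$-discounted MDP with an added cost-free absorbing state.
Since $c$ grows at most linearly, $c/\mu$ has a computable bound that
does not depend on $C$.

Let $\bar v$ be the bounded fixed point of $\mathcal T$, and put
$w_C:=\bar v(0_L)$ and $u:=\mu(\bar v-w_C)$. Multiplying
$\bar v=\mathcal T\bar v$ by $\mu$ gives (\ref{eq:acoe}). By
(\ref{eq:drift}),
$\E^\pi_x\mu(x_{n+1})\le\beta\E^\pi_x\mu(x_n)+\mu(0)$, so
$\E^\pi_x|u(x_n)|$ is bounded in $n$. Summing (\ref{eq:acoe}) along the
process now gives (i). The number $\mathcal T^n0(x)$ is obtained by
finitely many rational operations and is the same for all $C\ge x+nM$.
It differs from $\bar v(x)$ by at most $\bar\beta^n$ times a computable
constant independent of $C$. This gives (ii) and (iii).
\end{proof}

\begin{remark}\label{rem:real}
Suppose that stocks and orders are real, as in \cite{FH18}, and that $h$
is interpolated linearly. Write $\{x\}:=x-\lfloor x\rfloor$ and
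$\hat u(x):=u(\lfloor x\rfloor)-\bar c\{x\}$, with
$\lfloor0_L\rfloor:=0_L$. Given $(x,a)$, the order
$a':=\lfloor x+a\rfloor-\lfloor x\rfloor$ lies in $\A$ and vanishes if
$a=0$. The next state $x'$ satisfies
$\lfloor x'\rfloor=F(\lfloor x\rfloor,a',D)$ and $\{x'\}\le\{x+a\}$.
Since $h$ is nondecreasing,
\[
c(x,a)+\E\hat u(x')\ge c(\lfloor x\rfloor,a')+\E u(\lfloor x'\rfloor)
-\bar c\{x\}\ge w_C+\hat u(x).
\]
Thus no policy costs less than $w_C$. This cost is attained by waiting
for a lost sale and then following an optimal integer policy.
\end{remark}

\subsection{Computable optimal policies}

Approximations can show that an action misses the minimum in
(\ref{eq:acoe}), but they cannot confirm a tie. For each instance, two
integers suffice to settle all ties.

\begin{thm}\label{thm:comp}
Fix an instance satisfying Assumption~MD, and let $C=\infty$. The set
$\Opt$ of pairs $(x,a)$ attaining the minimum in (\ref{eq:acoe}) is
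decidable. In particular, the instance has a computable optimal
stationary policy.
\end{thm}

\begin{proof}
Let $\Opt_n:=\{(x,a)\in\Opt\mid x\le n\}$. For a set $S$ of pairs with
$x\le n$, let $Z_n(S)$ be the set of real vectors
$(w',u'(0),\dots,u'(n+M))$ that satisfy
\[
w'+u'(x)=c(x,a)+\sum_y u'(y)q(y|x,a),\qquad (x,a)\in S,
\]
where $u'(0_L):=0$. This is a rational linear system, and $Z_n(\Opt_n)$
contains the vector given by $(w_\infty,u)$. Suppose two elements of
$Z_n(\Opt_n)$ agree in $w'$ and in their last $M$ coordinates. Every
state $x\le n$ occurs in $\Opt_n$, so by (\ref{eq:drift}) the difference
$\delta$ of their functions $u'$ satisfies
$\max|\delta|/\mu\le\beta\max|\delta|/\mu$. Hence $\delta=0$, and
$\dim Z_n(\Opt_n)\le M+1$. Let $r:=\limsup_n\dim Z_n(\Opt_n)$, and
choose $n_0$ such that $\dim Z_n(\Opt_n)\le r$ for $n\ge n_0$. The
decision procedure has $r$ and $n_0$ built in.

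For a pair with $x\le n$, compute to within $2^{-k}$ the amount by which
it misses the minimum in (\ref{eq:acoe}). Put the pair in $\Opt_{n,k}$
if the computed number is at most $2^{-k}$. Then
$\Opt_{n,k}\supseteq\Opt_n$, with equality for large $k$. Given $(x,a)$,
search through all $n\ge\max\{n_0,x\}$ and all $k$ until
$Z_n(\Opt_{n,k})$ is nonempty and has dimension at least $r$. The search
ends, because $\dim Z_n(\Opt_n)=r$ infinitely often. When it ends, the
inclusion $Z_n(\Opt_{n,k})\subseteq Z_n(\Opt_n)$ of affine spaces is an
equality by dimension. So $(w_\infty,u)$ satisfies every equation
indexed by $\Opt_{n,k}$. Thus $\Opt_{n,k}=\Opt_n$, which decides whether
$(x,a)\in\Opt$.
\end{proof}

The proof gives no way to find $r$ and $n_0$. For unbounded holding
costs they are not needed.

\begin{prp}\label{prp:unb}
Let $C=\infty$. One algorithm computes $w_\infty$ exactly, together with
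an optimal stationary policy, for all instances that satisfy
Assumption~MD and have $\bar h>0$.
\end{prp}

\begin{proof}
Let $\bar d:=\max\D$ and $g(y):=\E\,(h+u)(F(y,0,D))$, so that the
right-hand side of (\ref{eq:acoe}) is $\min_a[c_0(a)+g(x+a)]$. Let
$\phi$ attain these minima. Fix $1\le j\le M$ and put
$\delta(y):=g(y+j)-g(y)$. Since $u(x+j)-u(x)\ge\delta(x+\phi(x+j))$, for
$y\ge L+\bar d$ we have
\[
\delta(y)\ge\bar h+\E\,\delta(y'),\qquad y':=y-D+\phi(y-D+j).
\]
Iterate this inequality until the argument falls below $L+\bar d$. The
contribution of paths that have not stopped tends to zero, since
$\E\rho^{y'}\le\beta\rho^y$ and $\delta/\mu$ is bounded. Each step
lowers the argument by at most $\bar d$, so
\[
\delta(y)\ge\bar h\,(y-L-\bar d)/\bar d-\max_{0\le z<L+\bar d}|\delta(z)|.
\]
By Proposition~\ref{prp:red}(ii), we can compute $x^*$ such that
$\delta(y)>0$ for all $y\ge x^*$ and all $j$. Then $\phi(x)=0$ for
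$x\ge x^*$. Only finitely many stationary policies have this property.
Each has a constant rational average cost, computable from a finite
Markov chain, and the best of them is optimal.
\end{proof}

\section{Encoding of computations}\label{sec:enc}

For a Turing machine $T$, let $\out(T)$ be $1$, $-1$, or $0$ according
as $T$ accepts the empty input, rejects it, or never halts. No decidable
set contains all machines with $\out(T)=1$ and none with $\out(T)=-1$
\cite[Section~7.7]{R}. In particular, it is undecidable whether
$\out(T)=1$.

Minima of vectors are taken coordinatewise, $\one$ is the vector of
ones, and $\av(X)$ is the mean of the coordinates of $X$. The next
proposition gives a recursion whose discounted sum is known exactly in
advance if $T$ never halts.

\begin{prp}\label{prp:rec}
There is an integer $m$ such that, for every $\epsilon\in(0,1)$, there
exist a rational $\eta\in(0,\epsilon)$ and stochastic $m\times m$
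matrices $P_{r,\alpha}$, $r,\alpha\in\{0,1\}$, with positive rational
entries and the following property. From $T$ one can compute a rational
vector $X_0\in[1,2]^m$ and a rational $\zeta\in[1,2]$ such that, if
\begin{equation}\label{eq:XY}
X_{t+1}:=\min_{\alpha}P_{t\bmod2,\alpha}X_t,\qquad
Y_{t+1}:=(1-\eta)\sum_{n=0}^\infty\eta^n\av(X_{t+n}),\qquad t\in\N,
\end{equation}
then the sign of $\zeta-Y_1$ is $\out(T)$.
\end{prp}

\begin{proof}
Take the queue machine of Lemma~\ref{lem:queue} in the Appendix, started
in the configuration computed from $T$. Let $m:=10|S|+2$, choose an
integer $R>14m^2/\epsilon$, and put $B:=R^2\ge4$. For a nonempty word
over $\{-1,1\}$ let
$\langle\sigma_0\cdots\sigma_{l-1}\rangle:=\sum_i\sigma_iB^{-i}$. This
number is within $1/3$ of $\sigma_0$. A configuration with control state
$s$ and queue $\sigma_0\cdots\sigma_{l-1}$ is represented by
\[
\xi:=\langle\sigma_0\cdots\sigma_{l-1}\rangle,\qquad
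\lambda:=B^{1-l},\qquad
y:=\mathbf e_s\otimes(1,\xi,\lambda,\xi\lambda,\lambda^2)\in\Q^{5|S|},
\]
where $\mathbf e_s$ is the unit vector indexed by $s$. A subscript $k$
refers to the configuration after $k$ steps.

Treat $\sigma\in\{-1,1\}$ as a guess for $\sigma_0$. Write
$\omega:=\omega(s,\sigma)$ and
\[
\xi^\sigma:=B(\xi-\sigma)+\langle\omega\rangle\lambda,\qquad
\lambda^\sigma:=B^{1-|\omega|}\lambda .
\]
For the correct guess, $(s'(s,\sigma),\xi^\sigma,\lambda^\sigma)$
describes the next configuration. For either guess, the vector formed
from this triple in the same way as $y$ equals $Q_\sigma y$ for a fixed
rational matrix $Q_\sigma$. Since $|\omega|\ge1$, the entries of
$Q_\sigma$ have absolute value at most $B$. Also,
\[
B^{-2}(\xi^\sigma)^2-\xi^2-\chi(s)
=1-\chi(s)-2\sigma\xi+2B^{-1}\langle\omega\rangle(\xi\lambda-\sigma\lambda)
+B^{-2}\langle\omega\rangle^2\lambda^2=:\ell_\sigma y
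\]
for a fixed row vector $\ell_\sigma$ with entries of absolute value at
most $2$.

The correct guess gives $|\xi^\sigma|\le4/3\le B/3$, and the wrong one
gives $4B/3\le|\xi^\sigma|\le8B/3$. Hence the wrong guess makes
$\ell_\sigma y$ larger by more than $1$, while
$\|Q_1y-Q_{-1}y\|_\infty\le3B$. Therefore
\begin{align}
g_k&:=\min_\sigma\ell_\sigma y_k=B^{-2}\xi_{k+1}^2-\xi_k^2-\chi(s_k),
\label{eq:g}\\
\pm y_{k+1}&=\min_\sigma\big[\pm Q_\sigma y_k
+3B(\ell_\sigma y_k-g_k)\one\big].\label{eq:sel}
\end{align}
The terms in (\ref{eq:g}) telescope:
\begin{equation}\label{eq:tele}
\sum_{k=0}^\infty B^{-2k}g_k=-\xi_0^2-\Theta,\qquad
\Theta:=\sum_{k=0}^\infty B^{-2k}\chi(s_k).
\end{equation}
By Lemma~\ref{lem:queue}, the sign of $\Theta$ is $\out(T)$.

Define $v_{2k}:=(y_k,-y_k,0,0)$ and $v_{2k+1}:=R\,(y_k,-y_k,g_k,0)$ in
$\Q^m$. By (\ref{eq:g}) and (\ref{eq:sel}) with $\sigma=(-1)^\alpha$, we
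have $v_{t+1}=\min_\alpha A_{t\bmod2,\alpha}v_t$ for rational matrices
that do not depend on $T$ and whose entries have absolute value at most
$7R$. The last coordinate of $v_t$ is always zero. So we may change the
last columns to make all row sums zero, after which the entries are
bounded by $7mR$. Put
\[
\theta:=\frac1{14m^2R},\qquad
\eta:=\frac1{B\theta}=\frac{14m^2}R,\qquad
P_{r,\alpha}:=\frac1m\one\one^{\top}+\theta A_{r,\alpha},\qquad
X_0:=\frac32\one+\frac14v_0 .
\]
The matrices $P_{r,\alpha}$ are positive and stochastic, and
$X_0\in[1,2]^m$. By induction $X_t=z_t\one+\theta^tv_t/4$, where
$z_0=3/2$ and $z_{t+1}=\av(X_t)=z_t+\theta^t\av(v_t)/4$. Since
$\av(v_{2k})=0$ and $\av(v_{2k+1})=Rg_k/m$, summation by parts and
(\ref{eq:tele}) give
\[
Y_1=z_0+\sum_{t=0}^\infty\eta^t(z_{t+1}-z_t)
=\frac32+\frac R{4m}\sum_{k=0}^\infty B^{-2k-1}g_k
=\frac32-\frac{\xi_0^2+\Theta}{4mR}.
\]
It remains to take $\zeta:=3/2-\xi_0^2/(4mR)$.
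\end{proof}

Since the matrices are stochastic, $X_t\in[1,2]^m$ and $Y_{t+1}\in[1,2]$
for all $t\in\N$. Hence
\begin{equation}\label{eq:Y}
Y_t=(1-\eta)\av(X_{t-1})+\eta Y_{t+1}\le2\av(X_{t-1}),\qquad t\ge1 .
\end{equation}

\section{Inventory control with bounded holding costs}\label{sec:inv}

The costs will be chosen so that, at high stock levels, ordering nothing
and ordering $M$ units are tied up to a small term. That term is
positive only on a sparse set of stock levels, where it follows
(\ref{eq:XY}). Everywhere else, one of the two orders avoids the sparse
set.

\subsection{Demand distribution}

Let $m$ be as in Proposition~\ref{prp:rec}. A \emph{label} is a triple
$j=(r,i,\alpha)$ with \emph{parity} $r\in\{0,1\}$, \emph{index}
$i\in\{0,\dots,m\}$, and \emph{type} $\alpha\in\{0,1\}$, where
$\alpha=1$ if $i=0$. Number the labels $0,\dots,4m+1$, starting with
$(0,0,1)$, and give the $k$th label $j$ the offset $o_j:=7(4^k-1)$. Let
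\[
W:=7\cdot4^{4m+2},\qquad M:=2W+2 .
\]
All offsets are smaller than $W/4$. By uniqueness of base-$4$
expansions,
\begin{equation}\label{eq:sidon}
\text{a sum of three offsets determines, even modulo $W$, the multiset
of its labels.}
\end{equation}
A \emph{site} with label $j=(r,i,\alpha)$ and \emph{height} $t\in\Z$ is
the integer $tW+o_j$, where $t\equiv r\pmod2$. Let $\Sigma$ be the set
of sites. The site of index $0$ and height $t$ is denoted by $x^t$; thus
$x^0=0$.

A pair of labels $j=(r,i,\alpha)$, $j'=(1-r,i',\alpha')$ is a
\emph{downward edge} if $i'\ge1$, and an \emph{upward edge} if $i=i'=0$.
The type of the edge is $\alpha'$, and its demand is
\[
d(j,j'):=\alpha'M+o_j-o_{j'}\pm W,
\]
with $+$ for downward and $-$ for upward edges. From a site with label
$j$, the order $\alpha'M$ followed by this demand leads to the site with
label $j'$ whose height is lower or higher by one. All edge demands lie
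in $(0,2M)$, and those of upward edges are smaller than $M$. Let $\D$
consist of the edge demands, $M+1$, and $10M$.

\begin{lem}\label{lem:sites}
The demands just listed are distinct, and the following hold.
\begin{enumerate}[(i)]
\item Let $x$ be a site with label $j$, let $\alpha\in\{0,1\}$, and let
$d\in\D$. Then $x+\alpha M-d\in\Sigma$ if and only if $d=d(j,j')$ for an
edge $(j,j')$ of type $\alpha$.
\item If $x$ and $x+M$ both belong to $\Sigma+\D$, then $x\in\Sigma$.
\end{enumerate}
\end{lem}

\begin{proof}
Modulo $7$, sites are $0$, $M$ is $2$, edge demands of type $\alpha$ are
$2\alpha$, and the other two demands are $3$ and $6$. The two ends of an
edge differ, so distinctness follows from (\ref{eq:sidon}).

If $x+\alpha M-d$ is a site with label $l$, then $d=d(k,k')$ for an edge
of type $\alpha$, and $o_j+o_{k'}\equiv o_k+o_l\pmod W$. Since
$k\ne k'$, (\ref{eq:sidon}) gives $k=j$. The converse in (i) holds by
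construction.

For (ii), let $x-d$ and $x+M-d'$ be sites with labels $l$ and $l'$. Then
$d'-d\equiv2\pmod7$. This forces $d=d(j,j')$ to have type $0$ and
$d'=d(k,k')$ to have type $1$. Consequently
$o_l+o_j+o_{k'}\equiv o_{l'}+o_k+o_{j'}\pmod W$. The label $j'$ differs
from $j$ in parity and from $k'$ in type, so $j'=l$ by
(\ref{eq:sidon}). Thus $x$ is a site with label $j$.
\end{proof}

Let $\kappa:=2^{-10M-2}/(8m+8)$, and apply Proposition~\ref{prp:rec}
with $\epsilon=\kappa^2$. For an edge from $j=(r,i,\alpha)$ to
$j'=(1-r,i',\alpha')$, let
\begin{equation}\label{eq:prob}
\P\{D=d(j,j')\}:=\begin{cases}
\kappa P_{1-r,\alpha'}(i,i'), & i,i'\ge1,\\
2\kappa/m, & i=0,\ i'\ge1,\ \alpha'=0,\\
(1-\eta)\kappa/m, & i=0,\ i'\ge1,\ \alpha'=1,\\
\eta/\kappa, & i=i'=0.
\end{cases}
\end{equation}
These probabilities sum to at most $(8m+8)\kappa=2^{-10M-2}$. Give
probability $1/8$ to the demand $10M$, and the remaining probability,
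which exceeds $3/4$, to $M+1$. Then
\begin{equation}\label{eq:eps}
0<\varepsilon:=\P\{D\le M\}\le2^{-10M-2},\qquad \E\,2^{M-D}\le3/4 .
\end{equation}
Assumption~MD follows by Jensen's inequality. The distribution does not
depend on $T$.

We next write the recursion for $T$ onto the sites. Fix an even $t_0$
with $22M\le t_0W\le23M$. Let $y^*:=x^{t_0}+M$ and
$\delta:=\varepsilon/1000$. At sites of height $t_0+t$ and index $i$,
put
\[
V_1:=\delta\kappa^tX_t(i)\quad(i\ge1,\ t\ge0),\qquad
V_1:=\delta\kappa^tY_t\quad(i=0,\ t\ge1),
\]
and let $V_1:=0$ elsewhere on $\Z$. For sites $x$ of height $t_0$ and
positive index, let $f(x):=f(x+M):=V_1(x)$. Let
$f(y^*):=-\delta\eta\zeta$, and let $f:=0$ elsewhere. This is
consistent, because the numbers $x+\alpha M$ with $x\in\Sigma$ and
$\alpha\in\{0,1\}$ are distinct. The function $f$ is rational, supported
in $[22M,25M)$, and computable from $T$. Finally, let
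\begin{equation}\label{eq:VH}
\begin{gathered}
V(x):=V_1(x)+8f(x+10M),\qquad \Delta:=\delta\eta(\zeta-Y_1),\\
H(y):=\E V(y-D)+\Delta\one\{y=y^*\}.
\end{gathered}
\end{equation}
The sign of $\Delta$ is $\out(T)$. The second term of $V$ stores the
initial data in $[12M,15M)$, from where the demand $10M$ retrieves them.
This is what will allow the holding cost to be nondecreasing.

\begin{lem}\label{lem:signal}
The functions $V$ and $H$ have the following properties.
\begin{enumerate}[(i)]
\item $|V|\le\varepsilon/32$ and $|H|\le\varepsilon/32$.
\item On $(-\infty,22M)$ they are rational and computable from $T$. They
vanish below $12M$ and on $[17M,22M)$.
\item $V(x)=\min\{H(x),H(x+M)\}$ for $x\ge20M$.
\item $H(x^t)=H(x^t+M)=0$ if $t\le t_0$ and $x^t\ge20M$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $V_1$ vanishes below $22M$, and every demand other than
$10M$ is smaller than $2M$. This gives (ii). It also shows that, for
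$y\ge20M$,
\[
V(y)=V_1(y),\qquad H(y)=f(y)+\E V_1(y-D)+\Delta\one\{y=y^*\}.
\]
By Lemma~\ref{lem:sites}(i), $\E V_1(y^*-D)=\delta\eta Y_1$, so
$H(y^*)=0$. Now (i) follows from $|V|\le16\delta$. On $[20M,\infty)$ the
function $H$ is nonnegative. It vanishes there outside $\Sigma+\D$,
since every label has outgoing edges of both types and so the support of
$f$ lies in $\Sigma+\D$. Lemma~\ref{lem:sites}(ii) therefore gives (iii)
for $x\notin\Sigma$.

Let $x\ge20M$ be a site of height $t_0+t$ and index $i$, and apply
Lemma~\ref{lem:sites}(i) and (\ref{eq:prob}). If $t<0$, or if $t=i=0$,
then $V(x)=H(x)=H(x+M)=0$, which includes (iv). If $t=0$ and $i\ge1$,
then $H(x)=H(x+M)=V(x)$ by the definition of $f$. If $t\ge1$ and
$i\ge1$, then
$H(x+\alpha M)=\delta\kappa^t(P_{(t-1)\bmod2,\alpha}X_{t-1})(i)$, and
(iii) follows from (\ref{eq:XY}). If $t\ge1$ and $i=0$, then
\[
H(x)=2\delta\kappa^t\av(X_{t-1}),\qquad
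H(x+M)=\delta\kappa^t\big[(1-\eta)\av(X_{t-1})+\eta Y_{t+1}\big],
\]
and (iii) follows from (\ref{eq:Y}).
\end{proof}

\subsection{Costs}

Let $\bar c:=\varepsilon/(2M)$ and $K:=M-\varepsilon/2$, so that
$c_0(M)=M$. Let $L:=19M$. On $\Z$ define
\[
e(x):=\begin{cases}0,&x<-1,\\ b,&x=-1,\\ 2^{\max\{10M-x,0\}},&x\ge0,\end{cases}
\qquad U_0(x):=-\sum_{y<x}e(y),\qquad G(y):=\E U_0(y-D),
\]
and $\Gamma(y):=G(y)-G(y+1)=\E\,e(y-D)$. The stockout charge $b$ is the
rational number determined by
\begin{equation}\label{eq:tie}
\sum_{y=0}^{M-1}\Gamma(y)=M .
\end{equation}
The left-hand side equals $\varepsilon b$ plus a number in
$[0,\varepsilon2^{10M+1}]$ that does not involve $b$. Hence
$b\ge2^{10M+1}$ by (\ref{eq:eps}). None of these objects depends on $T$.

For $0\le x\le10M$ we have $e(x-1)\ge2e(x)$, so the demand $M+1$ alone
gives $\Gamma(x+M)\ge\frac32e(x)$. For $x>10M$ we have $e(x)=1$ and
$e(x+M-D)\ge1$. In this range the demand $10M$ gives $e(x+M-D)\ge2$ if
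$x<L$, while $e(x+M-D)=1$ for every demand if $x\ge L$. Thus
\begin{equation}\label{eq:Gamma}
\Gamma(x+M)\ge e(x)+\tfrac18\quad(0\le x<L),\qquad
\Gamma(x+M)=e(x)=1\quad(x\ge L).
\end{equation}

Let $U:=U_0+V$. For $x\in\N$ and $a\in\A$ define
\begin{equation}\label{eq:h}
J(x,a):=c_0(a)+G(x+a)+H(x+a),\qquad
h_T(x):=b+U(x)-\min_{a\in\A}J(x,a).
\end{equation}

\begin{prp}\label{prp:cost}
The function $h_T$ is rational, computable from $T$, and nondecreasing,
with $h_T(0)=0$ and $h_T(x)=b-\E D$ for $x\ge L$. The order $M$
minimizes $J(x^t,\cdot)$ for $t=0,\dots,t_0$.
\end{prp}

\begin{proof}
Let $J_0(x,a):=c_0(a)+G(x+a)$. Since $e\ge1$ on $[-1,\infty)$, we have
$\Gamma(x+M-1)\ge\varepsilon$. So for $0<a<M$,
\[
J_0(x,a)-J_0(x,M)\ge\Gamma(x+M-1)-\bar cM\ge\varepsilon/2 .
\]
Next, $J_0(x,0)-J_0(x,M)=\sum_{y=x}^{x+M-1}\Gamma(y)-M$. This is zero
for $x=0$ by (\ref{eq:tie}), and for $x\ge20M$ by (\ref{eq:Gamma}). For
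$1\le x\le M$ it is at least $\Gamma(M)-M\ge1$, and for $M\le x<20M$ it
is at least $1/8$, again by (\ref{eq:Gamma}). Adding $H$ changes these
differences by at most $\varepsilon/16$, and does not change them when
$x=0$. Hence
\[
\min_aJ(x,a)=\begin{cases}
J_0(x,M)+H(x+M), & x<20M,\\
J_0(x,M)+\min\{H(x),H(x+M)\}, & x\ge20M .
\end{cases}
\]
Together with Lemma~\ref{lem:signal}(iv), this proves the last
assertion.

Let $h_0(x):=b+U_0(x)-J_0(x,M)$. Then $h_0(0)=0$ by (\ref{eq:tie}),
$h_0(x+1)-h_0(x)=\Gamma(x+M)-e(x)$, and $h_0(x)=b-\E D$ for $x\ge L$. By
Lemma~\ref{lem:signal}(iii), $h_T(x)=h_0(x)$ for $x\ge20M$. For $x<20M$,
\[
h_T(x)-h_0(x)=V(x)-H(x+M).
\]
By Lemma~\ref{lem:signal}(i,ii), this difference is rational and
computable from $T$, has absolute value at most $1/16$, and vanishes for
$x=0$ and for $L\le x<20M$. Monotonicity now follows from
(\ref{eq:Gamma}).
\end{proof}

\subsection{Undecidability}

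Every demand in $\D$ is positive, so the policy that never orders has
average cost $b$ for every $C$.

\begin{thm}\label{thm:main}
There exist $M$, $L$, positive rationals $K$, $\bar c$, $b$, and a
demand distribution satisfying Assumption~MD, with finite integer
support and rational probabilities, for which the following hold. Let
the input be a nondecreasing holding cost $h:\N\to\Q\cap[0,b)$ that is
constant on $[L,\infty)$.
\begin{enumerate}[(i)]
\item For $C=\infty$, it is undecidable whether never ordering is
optimal, that is, whether $w_\infty=b$.
\item It is undecidable whether $w_C<b$ for some finite $C$.
\item For $C=\infty$, no algorithm maps every pair $(h,x)$ to an order
$\phi_h(x)\in\A$ so that each stationary policy $\phi_h$ is optimal.
\end{enumerate}
\end{thm}

\begin{proof}
Take the data constructed above and $h=h_T$. In this proof let
$u:=U-h_T$ on $\N$ and $u(0_L):=u(0)=-b$. Then $(h+u)(0_L)=0$, which is
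the value of $U$ on the negative integers. Since $e\ge1$ on $\N$ and
$|V|\le1/32$, the function $U$ is nonincreasing. Hence $u\le0$, and
\[
c(x,a)+\sum_yu(y)q(y|x,a)\ge c_0(a)+\E U(x+a-D),
\]
with equality if $C=\infty$. Put
$\Lambda(x,a):=J(x,a)-\min_{a'}J(x,a')\ge0$. By (\ref{eq:VH}) and
(\ref{eq:h}),
\begin{equation}\label{eq:key}
c(x,a)+\sum_yu(y)q(y|x,a)-u(x)\ge b+\Lambda(x,a)-\Delta\one\{x+a=y^*\},
\end{equation}
again with equality if $C=\infty$. If $\out(T)\le0$, then $\Delta\le0$.
Summing (\ref{eq:key}) and using $u\le0$, we find that every policy
costs at least $b$. Thus
\begin{equation}\label{eq:no}
\out(T)\le0\quad\Longrightarrow\quad w_C=b\ \text{ for all }C\le\infty .
\end{equation}

Now let $C=\infty$ and $x_0=0_L$. Let $\phi$ be a stationary policy,
$\tau:=\inf\{n\ge1\mid x_n=0_L\}$, and
\[
I(\phi):=\E^\phi\sum_{n<\tau}\one\{x_n+a_n=y^*\}.
\]
The event $\{\tau>n\}$ implies $D_1+\dots+D_n\le nM$. So by
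(\ref{eq:eps}), $\P^\phi\{\tau>n\}\le(3/4)^n$ and
$1\le\E^\phi\tau\le4$. Moreover, $x_n\le nM$, $c$ is bounded, and $u$
grows at most linearly. We may therefore sum the equality
(\ref{eq:key}) up to $\tau$. By the renewal-reward theorem,
\begin{equation}\label{eq:cycle}
(w^\phi(0_L)-b)\,\E^\phi\tau
=\E^\phi\sum_{n<\tau}\Lambda(x_n,a_n)-\Delta I(\phi).
\end{equation}
Let $\phi_0(x)$ be the largest minimizer of $J(x,\cdot)$. By
Proposition~\ref{prp:cost}, $\phi_0$ orders $M$ at $0_L$ and at
$x^1,\dots,x^{t_0}$. Following the upward edges shows that
$I(\phi_0)\ge\gamma:=(\eta/\kappa)^{t_0}$. Since $\Lambda$ vanishes
under $\phi_0$,
\begin{equation}\label{eq:yes}
\out(T)=1\quad\Longrightarrow\quad w_\infty\le b-\Delta\gamma/4<b .
\end{equation}
In this case $w_C<b$ for large finite $C$ by
Proposition~\ref{prp:red}(iii). Since $h_T$ is computable from $T$,
(\ref{eq:no}) and (\ref{eq:yes}) prove (i) and (ii).

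For (iii), let $\phi$ be any optimal stationary policy for $h_T$. If
$\out(T)=1$, then (\ref{eq:cycle}) and (\ref{eq:yes}) give
$I(\phi)\ge\gamma/4$. If $\out(T)=-1$, then $\Delta<0$, and
(\ref{eq:no}) and (\ref{eq:cycle}) give $I(\phi)=0$. Fix $N$ with
$4(3/4)^N<\gamma/4$. The periods $n\ge N$ contribute less than
$\gamma/4$ to $I(\phi)$. Hence
\[
\P^\phi\big\{x_n+a_n=y^*\text{ for some }n<\min\{\tau,N\}\big\}
\]
is positive if $\out(T)=1$ and zero if $\out(T)=-1$. This probability is
a rational number computable from the orders $\phi(x)$, $x\le NM$. An
algorithm as in (iii) would therefore yield a decidable set that
contains all accepting machines and no rejecting machine, which is
impossible.
\end{proof}

\begin{cor}
For the data of Theorem~\ref{thm:main}, no computable function defined
on all inputs $h$ bounds the least finite $C$ with $w_C<b$ whenever such
a $C$ exists.
\end{cor}

\begin{proof}
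For finite $C$, the rational number $w_C$ can be computed by evaluating
finitely many stationary policies. A computable bound would thus decide
the problem in Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{remark}
By (\ref{eq:eps}), all instances in Theorem~\ref{thm:main} satisfy
(\ref{eq:drift}) with $\rho=2$ and $\beta=3/4$. For every $C$, they
therefore reduce to discounted MDPs with bounded costs and the single
discount factor $31/32$. The obstruction is not a long effective
horizon. It is that no computable accuracy suffices to recognize a tie.
By Remark~\ref{rem:real}, statements (i) and (ii) of the theorem also
hold with real stocks and orders.
\end{remark}

\section*{Appendix}

A \emph{queue machine} has a finite set $S$ of control states. For each
$s\in S$ and $\sigma\in\{-1,1\}$ it specifies a state $s'(s,\sigma)$ and
a nonempty word $\omega(s,\sigma)$ over $\{-1,1\}$. A
\emph{configuration} consists of a state $s$ and a nonempty word, the
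queue. In one step, the first symbol $\sigma$ of the queue is removed,
$\omega(s,\sigma)$ is appended, and the state becomes $s'(s,\sigma)$.
The universality of queue machines is classical. We include a proof
because we need every appended word to be nonempty.

\begin{lem}\label{lem:queue}
There exist a queue machine, a function $\chi:S\to\{-1,0,1\}$, and an
algorithm that assigns to each Turing machine $T$ an initial
configuration, such that the resulting control states $s_0,s_1,\dots$
satisfy $\chi(s_k)\in\{0,\out(T)\}$ for all $k$ and $\chi(s_k)=\out(T)$
for some $k$.
\end{lem}

\begin{proof}
Run a fixed universal Turing machine, with one tape that is infinite to
the right, on a description of $T$. Write its configuration after $t$
steps as a word $\mathsf c_t$ of length $n+t$ over a fixed alphabet, in
which the scanned cell also carries the state. Here $n\ge2$ exceeds the
length of the input, and a halting configuration is repeated with added
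blanks. Let $l_1l_2\cdots:=\mathsf c_0\#\mathsf c_1\#\cdots$ and
$l_0:=\#$. There is a fixed mapping $\psi$ from triples of letters to
words of length one or two such that
\[
\psi(l_0,l_1,l_2)\,\psi(l_1,l_2,l_3)\cdots=\mathsf c_1\#\mathsf c_2\#\cdots .
\]
It replaces a cell by its next content, and it replaces $\#$ by a blank
followed by $\#$.

Code the letters by words over $\{-1,1\}$ of a common length. The queue
machine starts with $(l_0,l_1,l_2)$ in its control and the code of
$l_3\cdots l_{n+1}$ in its queue. While reading the code of $l_{j+2}$,
it holds $(l_{j-1},l_j,l_{j+1})$ and appends the code of
$\psi(l_{j-1},l_j,l_{j+1})$, at one or two symbols per step. It then
shifts the stored triple. The queue never shrinks, and by induction the
machine reads the code of $l_3l_4\cdots$. Let $\chi$ be $1$ or $-1$ if
the middle stored letter carries the accepting or the rejecting state,
respectively, and $0$ otherwise.
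\end{proof}

\end{document}
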